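\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thm-restate,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\alg}{\texttt{CERT-MIX}}

\title{Learning Black-Box Environments with Hard Constraints:\\
The Minimax Price of Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic learning with $m$ unknown stochastic constraints that must
hold \emph{at every episode}, in environments with no prescribed structure.
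We are given a policy that satisfies the constraints with margin $\rho$, and
any \emph{unconstrained} algorithm that has regret $C\sqrt T$ and uses at most
$K$ distinct policies. From these we build an algorithm that is safe with high
probability and has regret
\[
\tO\Big(\tfrac{m^{3/2}}{\rho}\max\big\{C,\;C^{1/2}\bar K^{1/4}\big\}\sqrt T\Big),
\qquad \bar K=\min\{K,(CT)^{2/3}\}.
\]
It remains safe even if the model behind the unconstrained algorithm is wrong.
A matching lower bound shows that the dependence on $C,K,T$ and $\rho$ is
optimal up to logarithms. Thus, safety preserves the $\sqrt T$ rate when few
policies suffice, while its worst-case price is $T^{2/3}$. As an application,
we obtain a polynomial-time safe algorithm for linear constrained MDPs with any
number of constraints, whose leading regret term is linear in the dimension.
Finally, if no strictly feasible policy is known, the reduction yields positive
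violation of order $1/\rho$ up to logarithms, independently of $T$.
\end{abstract}

\section{Introduction}

In constrained reinforcement learning, a learner maximizes its reward subject
to requirements on other signals, such as energy use or the probability of a
collision. When learning takes place on the real system, these requirements
should be met by every policy that is deployed. An algorithm with this property
is called \emph{safe}.

Safe algorithms with $\tO(\sqrt T)$ regret are known for linear bandits
\citep{amani,pacchiano} and for tabular constrained Markov decision processes
(CMDPs) \citep{liu,bura,stradi}. For linear CMDPs, \citet{kitamura} give an
efficient safe algorithm for \emph{one} constraint, and leave the case of
several constraints open. All these algorithms use a model of the environment
to bound the costs of a policy before playing it. Hence, each model needs its
own analysis, and the safety guarantee is lost when the model is wrong.

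Unconstrained learning is understood far more broadly. This raises a general
question: \emph{if an environment can be learned without constraints, at what
rate can it be learned safely?} We answer it up to logarithmic factors, for any
fixed number of constraints. The answer depends on a quantity that does not
appear in unconstrained regret bounds, namely, the number of distinct policies
that the learner needs. Appendix~\ref{app:related} discusses earlier work in
more detail.

\subsection{Original contributions}

Our starting point is the idea of \citet{stradi} of making a learner safe by
\emph{pessimistic randomization}. The policy requested by the learner is played
with some probability, and a strictly feasible policy is played otherwise. The
probability is computed from pessimistic estimates of the constraints. In their
setting this is cheap, since the requested policies are nearly feasible. An
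unconstrained learner has no such property: even when run on the Lagrangian
with the optimal multipliers, it may request only policies that violate a
constraint by a constant. Randomizing with one fixed policy then gives linear
regret.

We design an algorithm, called Certified Mixing (\alg), that overcomes this
obstacle. It offsets each request with the best combination of \emph{all} the
policies tried so far, evaluated only through empirical averages. By duality,
the regret paid for one request is bounded by the maximum of an affine function
over a polytope of multipliers. If the learner is run at a central point of the
polytope, this maximum is within a factor $\mathcal O(m)$ of the learner's own
regret plus estimation errors. If the point stops being central, the polytope
has lost a constant fraction of its volume, which happens only $\tO(m)$ times.
This gives Theorems~\ref{thm:safe} and~\ref{thm:regret}.

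Next, we apply the reduction to linear CMDPs with dimension $d$, horizon $H$
and margin $\sigma$. We obtain a polynomial-time safe algorithm for any number
of constraints, with leading regret term $\tO(m^{3/2}dH^{5/2}\sqrt T/\sigma)$
(Corollary~\ref{cor:linear}). This answers the question of \citet{kitamura},
for policies that may randomize at the start of an episode. The result is also
new for $m=1$, where their bound grows at least as $d^{3/2}$.

Then, we remove the knowledge of a strictly feasible policy. By running \alg{}
on an auxiliary problem, we find one at a positive violation that scales as the
inverse of the Slater parameter (Theorem~\ref{thm:constant}).

Finally, we prove a matching lower bound (Theorem~\ref{thm:lower}). It holds
for all safe algorithms, including those that are not reductions. In
particular, some families of environments admit $\tO(\sqrt T)$ regret and
positive violation, while every safe algorithm has regret
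$\Omega(T^{2/3}/\rho)$.

Unlike \citet{stradi}, we only consider stochastic rewards. We do not claim
that our dependence on $m$ is optimal.

\section{Preliminaries}

\subsection{Black-box environments}

An environment has an arbitrary set $\Pi$ of policies. Playing $\pi\in\Pi$ for
one episode produces some feedback, \emph{e.g.}, a trajectory, whose
distribution given the past depends only on $\pi$. The feedback includes a
vector $Y\in[0,1]^{m+1}$, with unknown mean
$\mu(\pi)=(r(\pi),u_1(\pi),\dots,u_m(\pi))$. We call $r$ the \emph{reward} and
$u_i$ the $i$-th \emph{utility}. Given known thresholds $\alpha\in[0,1]^m$, the
\emph{slack} of $\pi$ is $s(\pi):=u(\pi)-\alpha$. Upper bounds on costs are
captured by taking one minus the cost as utility. Inequalities between vectors
are componentwise.

A \emph{mixed policy} $p$ is a finitely supported distribution over $\Pi$, and
$\mu,r,s$ extend to mixed policies linearly. At each episode $t\in[T]$, with
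$T\ge2$, the learner selects a mixed policy $p_t$, draws a policy from it, and
plays that policy.

\subsection{Online learning with hard constraints}

Let $\OPT:=\sup\{r(p):s(p)\ge0\}$. The \emph{regret} and the \emph{positive
violation} are
\[
R_T:=\sum_{t=1}^T\big(\OPT-r(p_t)\big),\qquad
V_T:=\sum_{t=1}^T\max_{i\in[m]}[-s_i(p_t)]^+ .
\]

\begin{definition}[Safety]
An algorithm is \emph{safe} if $s(p_t)\ge0$ for every $t\in[T]$.
\end{definition}

As in \citet{pacchiano} and \citet{stradi}, the expectation defining $s(p_t)$
includes the draw of the policy. Except in Section~\ref{sec:constant}, we make
the following standard assumption.

\begin{assumption}\label{ass:slater}
The learner knows a mixed policy $\pi^\diamond$ and a number $\rho\in(0,1]$
such that $s(\pi^\diamond)\ge\rho\mathbf 1$.
\end{assumption}

For $\lambda\in\mathbb R^m_{\ge0}$, we let
$L(p,\lambda):=r(p)+\lambda^\top s(p)$ and
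$g(\lambda):=\sup_{\pi}L(\pi,\lambda)$. Clearly, $g(\lambda)\ge\OPT$.

\subsection{Unconstrained learners}

A \emph{base algorithm} $\cA$ takes a probability vector $y\in\mathbb R^{m+1}$
and selects policies $\pi_1,\pi_2,\ldots\in\Pi$, observing the feedback of
each. It tries to maximize $y^\top\mu$ and ignores the constraints.

\begin{definition}\label{def:learner}
Let $C,K\ge1$ and $D,\zeta\ge0$. We call $\cA$ a
\emph{$(C,D,K,\zeta)$-learner} with failure probability $\delta'$ if, for every
$y$, with probability at least $1-\delta'$, the sequence $\pi_1,\dots,\pi_T$
contains at most $K$ distinct policies and
\[
\sum_{k=1}^n\Big(\sup_{\pi}y^\top\mu(\pi)-y^\top\mu(\pi_k)\Big)
\le C\sqrt n+D+\zeta n\qquad\forall n\in[T].
\]
\end{definition}

The choice $K=T$ imposes no restriction. The term $\zeta n$ accounts for a
misspecified model. Our algorithm knows $C$, $D$ and $K$, but not $\zeta$.

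Given a confidence $\delta\in(0,1)$, we use the following parameters:
\begin{gather*}
\bar K:=\min\{K,(CT)^{2/3}\},\qquad
\Gamma:=\max\{C,C^{1/2}\bar K^{1/4}\},\qquad
\kappa:=6(m+1),\qquad B:=2/\rho,\\
J:=1+\Big\lceil5(m+1)\ln\frac{2mT}{\rho}\Big\rceil,\qquad
\iota:=\ln\frac{4J(m+1)T^2}{\delta},\qquad
N:=\Big\lceil\frac{C^2T}{J\Gamma^2}\Big\rceil .
\end{gather*}

\section{Concentration bounds}\label{sec:conc}

A \emph{certificate} is a triple $e=(p_e,a_e,b_e)$, where $p_e$ is a mixed
policy, $a_e\in[0,1]$ and $b_e\in[-1,1]^m$. It is \emph{valid} if
$a_e\le r(p_e)$ and $b_e\le s(p_e)$. We write
$\ell_e(\lambda):=a_e+\lambda^\top b_e$.

Let $\xi(h):=\sqrt{\iota/(2h)}$. Given $h\ge1$ observed vectors with average
$\widehat\mu$, we set $\underline\mu:=[\widehat\mu-\xi(h)\mathbf 1]^+$. If
$h=0$, we set $\underline\mu:=0$. The \emph{certificate of $p$ built from these
$h$ observations} is $(p,\underline\mu_0,\underline\mu_{1:m}-\alpha)$.

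Suppose that a run of $\cA$ has played $\pi_1,\dots,\pi_n$. We use two
certificates.
\begin{itemize}
\item The \emph{individual certificate} of the next policy $\pi_{n+1}$ is built
from the earlier plays of that same policy in the run.
\item The \emph{running certificate} is that of the uniform mixture of
$\pi_1,\dots,\pi_n$, built from all $n$ observations. Its accuracy does not
depend on how many of these policies are distinct. \citet{stradi} evaluate
their estimated strictly feasible policy in this way.
\end{itemize}
We let $\omega(0):=1$ and $\omega(h):=2\xi(h)$ for $h\ge1$.

\begin{restatable}{lemma}{lemclean}\label{lem:clean}
Consider at most $J$ runs of any base algorithm, each of length at most $T$ and
with weights determined by the past. With probability at least $1-\delta$,
every individual or running certificate $e$ is valid and, if it is built from
$h$ observations, it satisfies
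\[
0\le L(p_e,\lambda)-\ell_e(\lambda)\le(1+\|\lambda\|_1)\,\omega(h)
\qquad\forall\lambda\ge0 .
\]
\end{restatable}

We call this the \emph{clean event}. It involves no model of the environment.

\section{Guaranteeing safety}\label{sec:safety}

\alg{} maintains a growing pool $\cP$ of certificates and a nonincreasing
\emph{level} $U\le1$, which estimates $\OPT$ from above. The best reward that
the pool can certify is
\begin{equation}\label{eq:W}
W:=\max\Big\{\sum_{f\in\cP}x_fa_f:\ x\ge0,\ \sum_f x_f=1,\ \sum_f x_fb_f\ge0\Big\}
=\min_{\lambda\ge0}\max_{f\in\cP}\ell_f(\lambda).
\end{equation}
The equality is linear programming duality. The program is feasible since the
pool always contains $(\pi^\diamond,0,\rho\mathbf 1)$. We also define the
polytope
\[
\cZ:=\big\{(\lambda,v)\in\mathbb R^m_{\ge0}\times\mathbb R:\
\ell_f(\lambda)\le v\le U\quad\forall f\in\cP\big\}.
\]
Both $W$ and $\cZ$ always refer to the current $\cP$ and $U$, so $\cZ$ only
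shrinks. Each of its points satisfies $\rho\|\lambda\|_1\le v\le1$, and
therefore
\begin{equation}\label{eq:B}
1+\|\lambda\|_1\le B .
\end{equation}

\begin{definition}
A point $z\in\cZ$ is \emph{deep} if every closed halfspace containing $z$
contains at least a third of the volume of $\cZ$. A point
$z\in\mathbb R^{m+1}$ is \emph{central} if $\max_{\cZ}F\le\kappa F(z)$ for
$F(\lambda,v)=U-v$ and for each $F(\lambda,v)=v-\ell_f(\lambda)$ with
$f\in\cP$.
\end{definition}

The centroid is always deep (Lemma~\ref{lem:grunbaum}), and centrality can be
checked by linear programming. If $\cZ\neq\emptyset$ and $z$ is central, then
$F(z)\ge0$ for all the functions above.

\begin{algorithm}[t]
\caption{\alg{} (halts as soon as $T$ episodes have been played)}
\label{alg:main}
\begin{algorithmic}[1]
\Require $T,\delta,\alpha,\pi^\diamond,\rho$, base algorithm $\cA$, parameters $C,D,K$
\State $\cP\gets\{(\pi^\diamond,0,\rho\mathbf 1)\}$; $U\gets1$
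\While{$U-W>1/T$}\Comment{each iteration is a \emph{phase}}
  \State $z=(\lambda,v)\gets$ a deep point of $\cZ$
  \State Start a fresh run of $\cA$ with $y=(1,\lambda)/(1+\|\lambda\|_1)$; $n\gets0$
  \Loop
    \State Get the request $\pi_{n+1}$ from $\cA$; add its individual certificate $e$ to $\cP$
    \State \textbf{if} $U-W\le1/T$ or $z$ is not central \textbf{then} end the phase\label{line:test}
    \State \textbf{if} $n=N$ \textbf{then} go to Line~\ref{line:commit}\label{line:cap}
    \State Solve $\textsc{MIX}(e)$, obtaining $w$ and $p$\label{line:mix}
    \State Select $p$ at every episode, until the requested branch is drawn\label{line:play}
    \State Give the feedback of that last episode to $\cA$; $n\gets n+1$
    \State Add the running certificate $\bar e$ to $\cP$
    \State $U\gets\min\{U,\ \ell_{\bar e}(\lambda)+B\beta(n)\}$, where
      $\beta(n):=\omega(n)+C/\sqrt n+D/n$\label{line:level}
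  \EndLoop
\EndWhile
\State Select $\sum_f x_fp_f$ at all remaining episodes, for $x$ optimal in \eqref{eq:W}\label{line:commit}
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} gives the pseudocode. Each phase runs $\cA$ on the
Lagrangian with fixed multipliers. When $\cA$ requests a policy with
certificate $e$, the algorithm solves
\[
\textsc{MIX}(e):\qquad
\min_{x\ge0}\ (U-a_e)+\sum_{f\in\cP}x_f(U-a_f)
\quad\text{s.t.}\quad b_e+\sum_{f\in\cP}x_fb_f\ge0 .
\]
Here, $x_f$ is the expected number of plays of $p_f$ used to offset one play of
the request. Given an optimal $x$, we set
\[
w:=\Big(1+\sum_f x_f\Big)^{-1},\qquad p:=w\,p_e+\sum_f w\,x_f\,p_f .
\]
The first summand of $p$ is the \emph{requested branch}, and an episode in
which it is drawn is an \emph{execution}. Only executions are shown to $\cA$
and used in certificates. If $x$ were restricted to the certificate of
$\pi^\diamond$, then $1-w$ would be the randomization probability of
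\citet{stradi}.

The next lemma is the core of the analysis.

\begin{restatable}{lemma}{lemmix}\label{lem:mix}
At Line~\ref{line:mix}, $\textsc{MIX}(e)$ has an optimal solution. If all the
certificates in $\cP$ are valid, then
\[
s(p)\ge0\qquad\text{and}\qquad U-r(p)\le\kappa\,w\,\big(v-\ell_e(\lambda)\big).
\]
\end{restatable}

Since the bound is proportional to $w$, we need no lower bound on the
probability of serving a request: a long wait consists of proportionally cheap
episodes. Moreover, restarts are rare.

\begin{restatable}{lemma}{lemphases}\label{lem:phases}
Algorithm~\ref{alg:main} starts at most $J$ phases, whatever the feedback.
\end{restatable}

\subsection{Safety property}

\begin{restatable}{theorem}{thmsafe}\label{thm:safe}
Under Assumption~\ref{ass:slater}, for every base algorithm and all input
parameters $C,D,K$, Algorithm~\ref{alg:main} is safe with probability at least
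$1-\delta$.
\end{restatable}

The theorem does not require $\cA$ to satisfy Definition~\ref{def:learner}. A
wrong model can increase the regret, but it does not affect safety.

\subsection{Cumulative regret}

\begin{restatable}{theorem}{thmregret}\label{thm:regret}
Let Assumption~\ref{ass:slater} hold, and let $\cA$ be a
$(C,D,K,\zeta)$-learner with failure probability $\delta/J$. With probability
at least $1-3\delta$, Algorithm~\ref{alg:main} is safe and
\[
R_T\le\frac{408(m+1)}{\rho}
\Big(\Gamma\sqrt{J\iota T}+JD\big(\iota+\Gamma^2/C^2\big)+\zeta T\Big).
\]
In particular, $R_T\le\tO(m^{3/2}\Gamma\sqrt T/\rho)$ when $D=\zeta=0$.
\end{restatable}

The exponent $1/4$ in $\Gamma$ comes from a trade-off. Certifying $K$ policies
over $N$ executions costs about $\sqrt{KN}$, while committing after $N$
executions costs about $CT/\sqrt N$. If $K\le C^2$, then $\Gamma=C$ and the
unconstrained rate is preserved. For every $K$, we have
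$\Gamma\sqrt T\le\max\{C\sqrt T,(CT)^{2/3}\}$.

\subsection{Application to linear CMDPs}

A \emph{linear CMDP} has horizon $H$, a fixed initial state, a finite action
set $A$, and a known feature map $\phi(x,a)\in\mathbb R^d$. Its transitions,
rewards and utilities are linear in $\phi$, with the normalization of
\citet{jin}. The transitions are unknown. The per-step rewards and the $m$
per-step utilities are known and lie in $[0,1]$. In the next statement, values
are sums over the $H$ steps, so they lie in $[0,H]$.

\begin{restatable}{corollary}{corlinear}\label{cor:linear}
Consider a linear CMDP with a known policy that satisfies all the constraints
with a known margin $\sigma>0$. There is an algorithm that, with probability at
least $1-4\delta$, is safe and has regret
\[
\tO\Big(\frac{H}{\sigma}\big(m^{3/2}d\sqrt{H^3T}+m^2d^7H^8\big)\Big).
\]
Its running time is polynomial in $d,H,|A|,m,T$ and $\ln(H/(\sigma\delta))$,
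and does not depend on the number of states.
\end{restatable}

The leading term is optimal in $d$ and $T$ up to logarithms, since regret
$\Omega(d\sqrt{H^3T})$ is unavoidable without constraints \citep{zhou21,he}.
Learners with few policy switches also exist for nonlinear function
approximation and for some partially observable models \citep{zhao,xiong}.
Theorem~\ref{thm:regret} applies to them whenever their guarantees hold for
every weight vector $y$.

\section{Guaranteeing constant violation}\label{sec:constant}

We now drop Assumption~\ref{ass:slater}. We only assume that the Slater
parameter $\rho^*:=\sup_p\min_i s_i(p)$ is positive, and we do not assume that
it is known. Following the plan of \citet{stradi}, we first search for a
strictly feasible policy, and then run the safe algorithm.

The search is itself a safe learning problem. Consider the \emph{auxiliary
environment} with policies $(\pi,\theta)\in\Pi\times\{0,1\}$, reward $\theta$,
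utility signals $(Y_i-\alpha_i+4-3\theta)/5\in[0,1]$, and thresholds $2/5$. Its
slacks are $(s_i(\pi)+2-3\theta)/5$. Thus, \emph{every} policy with $\theta=0$
has margin at least $1/5$.

At stage $j=1,2,\dots$, we run \alg{} on the auxiliary environment with horizon
$2^j$, margin $1/5$ and confidence $\delta/(2j^2)$. Let $\Phi_j$ be the
corresponding bound of Theorem~\ref{thm:regret}. Let $\nu_t$ be three times the
probability of $\theta=1$ at episode $t$, minus two, and let $\widehat\rho$ be
the largest $\nu_t$ in the stage. The search stops once
$\widehat\rho\ge3\Phi_j/2^j$. We then run \alg{} on the original environment,
with margin $\widehat\rho$ and with $\pi^\diamond$ equal to the mixed policy
over $\Pi$ of an episode attaining $\widehat\rho$.

\begin{restatable}{theorem}{thmconstant}\label{thm:constant}
Suppose that, for every horizon $n$ and failure probability $\delta'$, we have
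a $(C,D,K,0)$-learner with $K\le C^2$, $C=C_0\operatorname{polylog}(n/\delta')$
and $D=D_0\operatorname{polylog}(n/\delta')$. With probability at least
$1-6\delta$, the procedure above attains
\[
V_T\le\tO\Big(\frac{m^3C_0^2}{\rho^*}+m^2D_0\Big),\qquad
R_T\le\tO\Big(\frac{m^{3/2}C_0\sqrt T+m^2D_0}{\rho^*}\Big).
\]
The logarithms hidden in the bound on $V_T$ do not involve $T$.
\end{restatable}

\section{Lower bound on the regret}

One may suspect that $K$ appears in Theorem~\ref{thm:regret} only because
\alg{} ignores the structure of the environment. The next result rules this
out, since it covers algorithms that know the family of environments.

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
Let $C\ge1$, let $1\le K\le(CT)^{2/3}$ be an integer, and let
$\Gamma=\max\{C,C^{1/2}K^{1/4}\}$. Suppose that $\Gamma/\sqrt T\le\rho\le1/4$.
There is a family of environments with one constraint, all satisfying
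Assumption~\ref{ass:slater} with the same $\pi^\diamond$ and $\rho$, such that:
\begin{enumerate}
\item[(i)] one base algorithm is a $(3C\sqrt{\ln(2/\delta')},0,K+1,0)$-learner
on the whole family, for every failure probability $\delta'\le1/2$;
\item[(ii)] every algorithm that is safe with probability at least $9/10$ on
each member has $\mathbb E[R_T]\ge\Gamma\sqrt T/(128\rho)$ on some member.
\end{enumerate}
\end{restatable}

In the construction, the optimal policy lies at the end of a chain of $K$
policies. Each of them reveals the next one after enough plays. One of them may
be slightly less safe than the others. An unconstrained learner pays for this
only once, whereas a safe learner must guard against it at every link.

For $C=1$ and $K=\lfloor T^{2/3}\rfloor$, the bound is $\Omega(T^{2/3}/\rho)$.
On the same family, following the chain gives zero regret and $\tO(\sqrt T)$
positive violation. Hence, the passage from $\sqrt T$ violation to safety at
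the same rate, which \citet{stradi} achieve in tabular CMDPs, is impossible in
general.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et al.(2011)]{agarwal} A.~Agarwal, D.~Foster, D.~Hsu, S.~Kakade, A.~Rakhlin. Stochastic convex optimization with bandit feedback. NeurIPS, 2011.
\bibitem[Amani et al.(2019)]{amani} S.~Amani, M.~Alizadeh, C.~Thrampoulidis. Linear stochastic bandits under safety constraints. NeurIPS, 2019.
\bibitem[Bertsimas and Vempala(2004)]{bv} D.~Bertsimas, S.~Vempala. Solving convex programs by random walks. Journal of the ACM, 2004.
\bibitem[Bura et al.(2022)]{bura} A.~Bura, A.~HasanzadeZonuzy, D.~Kalathil, S.~Shakkottai, J.-F.~Chamberland. DOPE: Doubly optimistic and pessimistic exploration for safe reinforcement learning. NeurIPS, 2022.
\bibitem[Dantzig and Wolfe(1960)]{dw} G.~Dantzig, P.~Wolfe. Decomposition principle for linear programs. Operations Research, 1960.
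\bibitem[Ghosh et al.(2024)]{ghosh} A.~Ghosh, X.~Zhou, N.~Shroff. Towards achieving sub-linear regret and hard constraint violation in model-free RL. AISTATS, 2024.
\bibitem[Gladin et al.(2023)]{gladin} E.~Gladin et al. Algorithm for constrained Markov decision process with linear convergence. AISTATS, 2023.
\bibitem[Gr\"unbaum(1960)]{grunbaum} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific Journal of Mathematics, 1960.
\bibitem[He et al.(2023)]{he} J.~He, H.~Zhao, D.~Zhou, Q.~Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.
\bibitem[Jin et al.(2020)]{jin} C.~Jin, Z.~Yang, Z.~Wang, M.~Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
\bibitem[Kitamura et al.(2025)]{kitamura} T.~Kitamura et al. Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. arXiv:2502.10138, 2025.
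\bibitem[Levin(1965)]{levin} A.~Levin. On an algorithm for the minimization of convex functions. Soviet Mathematics Doklady, 1965.
\bibitem[Liu et al.(2021)]{liu} T.~Liu, R.~Zhou, D.~Kalathil, P.~R.~Kumar, C.~Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. NeurIPS, 2021.
\bibitem[Miryoosefi et al.(2019)]{mir19} S.~Miryoosefi, K.~Brantley, H.~Daum\'e III, M.~Dud\'ik, R.~Schapire. Reinforcement learning with convex constraints. NeurIPS, 2019.
\bibitem[Miryoosefi and Jin(2022)]{mir22} S.~Miryoosefi, C.~Jin. A simple reward-free approach to constrained reinforcement learning. ICML, 2022.
\bibitem[Newman(1965)]{newman} D.~Newman. Location of the maximum on unimodal surfaces. Journal of the ACM, 1965.
\bibitem[Pacchiano et al.(2021)]{pacchiano} A.~Pacchiano, M.~Ghavamzadeh, P.~Bartlett, H.~Jiang. Stochastic bandits with linear constraints. AISTATS, 2021.
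\bibitem[Sridharan and Yoo(2024)]{sy} K.~Sridharan, S.~W.~W.~Yoo. Online learning with unknown constraints. arXiv:2403.04033, 2024.
\bibitem[Stradi et al.(2024)]{stradi} F.~E.~Stradi, M.~Castiglioni, A.~Marchesi, N.~Gatti. Learning adversarial MDPs with stochastic hard constraints. arXiv, March 2024.
\bibitem[Xiong et al.(2024)]{xiong} N.~Xiong, Z.~Wang, Z.~Yang. A general framework for sequential decision-making under adaptivity constraints. ICML, 2024.
\bibitem[Yang et al.(2022)]{yang} Y.~Yang et al. A reduction-based framework for conservative bandits and reinforcement learning. ICLR, 2022.
\bibitem[Yu et al.(2026)]{yu} K.~Yu, H.~Wei, D.~Lee. Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927, 2026.
\bibitem[Zhang et al.(2023)]{zhang} Y.~Zhang, S.~Park, O.~Simeone. Bayesian optimization with formal safety guarantees via online conformal prediction. arXiv:2306.17815, 2023.
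\bibitem[Zhao et al.(2024)]{zhao} H.~Zhao, J.~He, Q.~Gu. A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. NeurIPS, 2024.
\bibitem[Zhou et al.(2021)]{zhou21} D.~Zhou, Q.~Gu, C.~Szepesv\'ari. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.
\bibitem[Zhou et al.(2026)]{zhou26} C.~Zhou, C.~Zhang, W.~Bai, H.~Zhao, H.~Qian. Primal-dual representation learning for low-rank constrained MDPs. arXiv:2610.30756, 2026.
\bibitem[Zuo and Stradi(2026)]{zuo} Q.~Zuo, F.~E.~Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.
\end{thebibliography}

\appendix
\section*{Appendix}
Appendix~\ref{app:related} reviews related work.
Appendices~\ref{app:clean}--\ref{app:lower} contain the proofs, in the order of
the main text. Appendix~\ref{app:aux} states the published results that we use.

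\section{Related works}\label{app:related}

\paragraph{Safety in specific models.}
\citet{liu} and \citet{bura} study safe learning in tabular CMDPs with
stochastic losses. \citet{stradi} allow adversarial losses. We take from them
the pessimistic randomization, the evaluation of a uniform mixture of past
policies, and the two-step plan of Section~\ref{sec:constant}. Their violation
bound for that plan is of order $1/\rho^4$, or $1/\rho^2$ with a base learner
free of logarithmic factors. \citet{zuo} show how to learn the Slater margin
safely in the tabular model, stopping once half of it is certified, as we do.
For linear CMDPs, the closest work is that of \citet{kitamura}. They deploy
Markov softmax policies and tune a scalar multiplier by bisection, while we
deploy mixtures of Markov policies. \citet{ghosh}, \citet{yu} and
\citet{zhou26} bound forms of cumulative violation in linear or low-rank CMDPs,
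which does not imply safety.

\paragraph{General frameworks.}
\citet{sy} treat general constraint classes through regression oracles and the
eluder dimension. They require each action to be feasible, which is stronger
than our notion, and their guarantee needs the true constraint to lie in the
class. \citet{zhang} avoid modeling assumptions in Bayesian optimization, but
allow a positive rate of violations. \citet{mir19} and \citet{mir22} reduce
constrained problems to unconstrained or reward-free ones, with guarantees on
the output policy. \citet{yang} give a reduction for conservative exploration,
where the constraint is cumulative.

\paragraph{Optimization tools.}
Program~\eqref{eq:W} is a pessimistic version of the master program of column
generation \citep{dw}. Lemma~\ref{lem:phases} is the volume argument of the
center-of-gravity method \citep{levin,newman}, with shallow cuts.
\citet{gladin} use cutting planes on the dual of a CMDP, and \citet{agarwal}
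use them to control regret in convex bandits. To our knowledge, the link
between centrality and the cost of safely playing an infeasible policy
(Lemma~\ref{lem:mix}) is new, and so is the rate $C^{1/2}K^{1/4}\sqrt T$.

\section{Omitted proof for the clean event}\label{app:clean}

The feedback of an episode depends only on the policy played. Thus, when a run
of $\cA$ starts, we may draw all its $T$ steps in advance, and reveal the
$k$-th step at the $k$-th execution. This does not change the law of the
interaction. In particular, pausing or interrupting a run does not affect the
guarantees on its prefixes.

\lemclean*
\begin{proof}
Fix a run, condition on the history before it, and fix one of the $m+1$
coordinates. For each $n\le T$, the Azuma--Hoeffding inequality shows that the
average of the first $n$ observations is within $\xi(n)$ of
$\frac1n\sum_{k\le n}\mu(\pi_k)$, except with probability
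$2e^{-2n\xi(n)^2}=2e^{-\iota}$.

Next, fix $k,h\le T$ and condition on the run up to the choice of $\pi_k$. The
observations from the plays of this policy from step $k$ on can be realized as
an initial segment of an i.i.d.\ sequence with mean $\mu(\pi_k)$. The average
of the first $h$ terms is within $\xi(h)$ of the mean, except with probability
$2e^{-\iota}$. Taking for $k$ the first play of a policy covers all individual
certificates with $h\ge1$.

The total failure probability is at most $2J(m+1)(T+T^2)e^{-\iota}\le\delta$.
Outside the failure event, every certificate satisfies
$0\le\mu(p_e)-\underline\mu\le\omega(h)\mathbf 1$, which is trivial for $h=0$.
The claim follows from
$L(p_e,\lambda)-\ell_e(\lambda)=(1,\lambda)^\top(\mu(p_e)-\underline\mu)$.
\end{proof}

\section{Omitted proofs for safe learning}

\subsection{Randomization and phases}

\lemmix*
\begin{proof}
The program is feasible, since $b_e\ge-\mathbf 1$ and we may put weight
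$1/\rho$ on the certificate of $\pi^\diamond$. Its dual is
\[
\max_{\lambda'\ge0}\ U-\ell_e(\lambda')\quad\text{s.t.}\quad
\ell_f(\lambda')\le U\quad\forall f\in\cP .
\]
The test at Line~\ref{line:test} was passed, so $U>W$ and the dual is feasible
by \eqref{eq:W}. Hence, both optima are attained, and their common value is
\[
\max_{(\lambda',v')\in\cZ}\big(v'-\ell_e(\lambda')\big)
\le\kappa\big(v-\ell_e(\lambda)\big),
\]
where we used that $z=(\lambda,v)$ is central. If the certificates are valid,
then $s(p)\ge w(b_e+\sum_fx_fb_f)\ge0$. Moreover, since $w(1+\sum_fx_f)=1$,
\[
U-r(p)\le w\Big((U-a_e)+\sum_fx_f(U-a_f)\Big)
\le\kappa\,w\,\big(v-\ell_e(\lambda)\big).\qedhere
\]
\end{proof}

\lemphases*
\begin{proof}
Let $\cZ_j$ be the polytope at the start of phase $j$. Since
$\cZ_1\subseteq[0,1/\rho]^m\times[0,1]$, we have $\vol\cZ_1\le\rho^{-m}$.

A phase starts only if $U-W>1/T$. Let $\lambda^*$ attain the minimum in
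\eqref{eq:W} at that time. Each $\ell_f$ is $1$-Lipschitz with respect to
$\|\cdot\|_1$. Thus, $\cZ_j$ contains the box
\begin{equation}\label{eq:box}
\Big(\lambda^*+\big[0,\tfrac1{2mT}\big]^m\Big)\times
\big[W+\tfrac1{2T},\,W+\tfrac1T\big],
\end{equation}
and $\vol\cZ_j\ge(2mT)^{-(m+1)}$.

Suppose that phase $j+1$ starts. Then phase $j$ ended because its point $z$ was
not central. So there is a nonconstant affine function $F$, nonnegative on
$\cZ_{j+1}$, and a point $z^*\in\cZ_{j+1}$ with $F(z^*)>\kappa F(z)$. The set
\[
\cZ':=\tfrac1\kappa z^*+\big(1-\tfrac1\kappa\big)\cZ_{j+1}
\]
lies in $\cZ_{j+1}\subseteq\cZ_j$ by convexity, and $F\ge F(z^*)/\kappa>F(z)$
on it. As $z$ is deep in $\cZ_j$, we get $\vol\cZ'\le\frac23\vol\cZ_j$. On the
other hand,
\[
\vol\cZ'=(1-1/\kappa)^{m+1}\vol\cZ_{j+1}\ge\tfrac56\vol\cZ_{j+1}.
\]
Therefore, $\vol\cZ_{j+1}\le\frac45\vol\cZ_j$. If phase $j$ starts, then
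$(5/4)^{j-1}\le(2mT/\rho)^{m+1}$. Since $\ln(5/4)>1/5$, this gives $j\le J$.
\end{proof}

\subsection{Safety}

\thmsafe*
\begin{proof}
By Lemmas~\ref{lem:phases} and~\ref{lem:clean} and
Assumption~\ref{ass:slater}, all certificates are valid with probability at
least $1-\delta$. The mixed policies of Line~\ref{line:play} are then feasible
by Lemma~\ref{lem:mix}. The one of Line~\ref{line:commit} is feasible by the
constraints of \eqref{eq:W}.
\end{proof}

\subsection{Regret}

\thmregret*
\begin{proof}
Let $N_0:=C^2T/(J\Gamma^2)$ and $S:=\Gamma\sqrt{J\iota T}$. If $N_0<1$ or
$\iota>T$, then $R_T\le T\le S$, and Theorem~\ref{thm:safe} concludes. So we
assume that $N_0\ge1$ and $\iota\le T$. This gives $N_0\le N\le2N_0$ and
$\iota\le S$. We also have
\begin{equation}\label{eq:Kbar}
\min\{K,N\}\le\bar K .
\end{equation}
Indeed, if $\bar K\ne K$, then $\bar K=(CT)^{2/3}$, and $J\ge2$ gives
$N\le C^2T/\Gamma^2\le CT/\sqrt{\bar K}=\bar K$.

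We work under the clean event, and under the event that the guarantee of
Definition~\ref{def:learner} holds for all the runs. By Lemma~\ref{lem:phases},
both hold with probability at least $1-2\delta$. The algorithm is then safe.

\paragraph{Bounds on the level.}
Consider Line~\ref{line:level} after $n$ executions of a phase. For every
$\pi$,
\[
g(\lambda)-L(\pi,\lambda)
=(1+\|\lambda\|_1)\Big(\sup_{\pi'}y^\top\mu(\pi')-y^\top\mu(\pi)\Big).
\]
Thus, by \eqref{eq:B} and Definition~\ref{def:learner},
\begin{equation}\label{eq:base}
\sum_{k=1}^n\big(g(\lambda)-L(\pi_k,\lambda)\big)\le B(C\sqrt n+D+\zeta n).
\end{equation}
Dividing by $n$ and applying Lemma~\ref{lem:clean} to $\bar e$, we get
\[
g(\lambda)-B\zeta\ \le\ \ell_{\bar e}(\lambda)+B\beta(n)\ \le\ g(\lambda)+B\beta(n).
\]
Since $g(\lambda)\ge\OPT$ and the initial level is $1\ge\OPT$, it follows that
\begin{align}
U&\ge\OPT-B\zeta&&\text{at all times},\label{eq:Ulow}\\
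U&\le g(\lambda)+B\beta(n)&&\text{after $n\ge1$ executions of the current phase}.\label{eq:Uup}
\end{align}

\paragraph{Episodes of Line~\ref{line:commit}.}
These episodes have reward at least $W$. If the algorithm left the outer loop
through its condition, then $U-W\le1/T$. Otherwise, it came from
Line~\ref{line:cap}, so $z$ is central and $n=N$. In this case
$v\ge\ell_{\bar e}(\lambda)\ge U-B\beta(N)$. By \eqref{eq:W} and centrality,
\[
U-W=\max_{(\lambda',v')\in\cZ}(U-v')\le\kappa(U-v)\le\kappa B\beta(N).
\]
By \eqref{eq:Ulow}, each of these episodes has regret at most
$B\zeta+1/T+\kappa B\beta(N)$.

\paragraph{Episodes of Line~\ref{line:play}.}
For such an episode $t$, let $w_t$ and $X_t$ be the current values of $w$ and
$v-\ell_e(\lambda)$, and let $I_t$ indicate that $t$ is an execution. For the
other episodes, let all three be zero. By Lemma~\ref{lem:mix} and
\eqref{eq:Ulow}, an episode of Line~\ref{line:play} has regret at most
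$B\zeta+\kappa w_tX_t$.

The following facts hold regardless of the events above. The values $w_t,X_t$
are known before episode $t$, and $I_t$ has conditional mean $w_t$. Moreover,
$0\le X_t\le1+\|\lambda\|_1\le B$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the
process
\[
\exp\Big(\sum_{\tau\le t}\frac{w_\tau X_\tau/2-I_\tau X_\tau}{B}\Big)
\]
is a supermartingale. By Markov's inequality, with probability at least
$1-\delta$,
\begin{equation}\label{eq:mart}
\sum_{t=1}^Tw_tX_t\le2\sum_{t=1}^TI_tX_t+2B\iota .
\end{equation}

\paragraph{Executions of one phase.}
Consider a phase with $1\le n\le N$ executions. Let $X^{(k)}$ be the value of
$X_t$ at the $k$-th one, and let $h_k$ be the number of earlier executions of
$\pi_k$ in the phase. We have $X^{(1)}\le B=B\omega(h_1)$. For $k\ge2$,
centrality gives $v\le U$. Thus, by \eqref{eq:Uup} and Lemma~\ref{lem:clean},
\[
X^{(k)}\le\big(g(\lambda)-L(\pi_k,\lambda)\big)+B\beta(k-1)+B\omega(h_k).
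\]
The first terms are nonnegative, and their sum is bounded in \eqref{eq:base}.
For the second ones,
\[
\sum_{k<n}\beta(k)\le2C\sqrt n+3\sqrt{\iota n}+D(1+\ln T).
\]
For the third ones, a policy executed $h\ge1$ times contributes at most
$1+2\sqrt{2\iota h}\le4\sqrt{\iota h}$ to $\sum_k\omega(h_k)$. By
\eqref{eq:Kbar}, at most $\bar K$ distinct policies are executed. So
$\sum_k\omega(h_k)\le4\sqrt{\iota\bar Kn}$ by the Cauchy--Schwarz inequality.
Using $2+\ln T\le\iota$ and $\bar K\ge1$, we obtain
\begin{equation}\label{eq:phase}
\sum_{k=1}^nX^{(k)}\le
B\Big(\big(3C+7\sqrt{\iota\bar K}\big)\sqrt N+D\iota+\zeta n\Big).
\end{equation}

\paragraph{Final result.}
We sum \eqref{eq:phase} over at most $J$ phases, apply \eqref{eq:mart}, and add
the episodes of Line~\ref{line:commit}:
\[
R_T\le1+B\zeta T+\kappa BT\beta(N)
+2\kappa B\Big(J\big(3C+7\sqrt{\iota\bar K}\big)\sqrt N+JD\iota+\zeta T+\iota\Big).
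\]
From $N\ge N_0$ and $C\ge1$, we get $T\beta(N)\le2.5\,S+JD\Gamma^2/C^2$. From
$N\le2N_0$ and $\max\{C,\sqrt{\bar K}\}=\Gamma^2/C$, we get
\[
J\big(3C+7\sqrt{\iota\bar K}\big)\sqrt N\le10\sqrt2\,S\le14.2\,S .
\]
Hence, $R_T\le34\,\kappa B\,\big(S+JD(\iota+\Gamma^2/C^2)+\zeta T\big)$. Since
$34\kappa B=408(m+1)/\rho$, the theorem follows.
\end{proof}

\subsection{Linear CMDPs}

\corlinear*
\begin{proof}
Let $Y$ be the vector of the episode's total reward and utilities, divided by
$H$. Then Assumption~\ref{ass:slater} holds with $\rho=\sigma/H$. For every
$y$, the corresponding convex combination of the per-step signals is a known
linear reward in $[0,1]$, with the same norm bound. Thus, Lemma~\ref{lem:he}
applies to it.

Let $\cA$ restart the algorithm of that lemma on blocks of length
$1,2,4,\dots$. Per-episode regrets are nonnegative. So the regret of the first
$n$ episodes is at most the sum of the bounds of the blocks that they meet. By
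a union bound over the blocks, $\cA$ is a $(C,D,K,0)$-learner with failure
probability $\delta/J$, where
\[
C=\tO(d\sqrt H),\qquad D=\tO(d^7H^7),\qquad K=\tO(dH).
\]
After enlarging $C$ by logarithmic factors, $K\le C^2$ and so $\Gamma=C$. We
apply Theorem~\ref{thm:regret} and multiply by $H$.

Besides running $\cA$ and replaying stored policies, \alg{} solves polynomially
many linear programs of polynomial size and finds at most $J$ deep points. Each
polytope is explicit, lies in $[0,1/\rho]^m\times[0,1]$, and contains the box
\eqref{eq:box}. By Lemma~\ref{lem:grunbaum}, a deep point can be found in
polynomial time with failure probability $\delta/J$. We jump to
Line~\ref{line:commit} rather than start a phase $J+1$. Then such failures
affect neither safety nor the running time, and they add $\delta$ to the
failure probability of the regret bound.
\end{proof}

\section{Omitted proof for constant violation}

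\thmconstant*
\begin{proof}
We first build a learner for the auxiliary environment. Given $y$, let
$\bar y:=\sum_{i\ge1}y_i$. Up to an additive constant, the auxiliary objective
is
\[
\big(y_0-\tfrac35\bar y\big)\theta+\tfrac15\sum_{i\ge1}y_iu_i(\pi).
\]
The best $\theta$ is known, and we fix it. We select $\pi$ by running $\cA$
with weights $(0,y_{1:m})/\bar y$, or we keep $\pi$ fixed if $\bar y=0$. This
is a learner with the same parameters. Since $\sum_j\delta/(2j^2)\le\delta$,
the conclusion of Theorem~\ref{thm:regret} holds at all stages with probability
at least $1-3\delta$. We work under this event.

Let $p_t$ be the marginal over $\Pi$ of the mixed policy at episode $t$.
Auxiliary feasibility means that $\min_is_i(p_t)\ge\nu_t$. The auxiliary reward
is $(\nu_t+2)/3$, and the auxiliary optimum is $(\rho^*+2)/3$. Hence, in stage
$j$,
\[
\nu_t\le\min_is_i(p_t)\le\rho^*,\qquad\sum_t(\rho^*-\nu_t)\le3\Phi_j .
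\]
The violation at episode $t$ is at most $[-\nu_t]^+\le\rho^*-\nu_t$. So stage
$j$, or any prefix of it, contributes at most $3\Phi_j$ to $V_T$.

We also have $\widehat\rho\ge\rho^*-3\Phi_j/2^j$. When the search stops, adding
the stopping condition to this inequality gives $\widehat\rho\ge\rho^*/2$, and
the returned policy has margin at least $\widehat\rho$. Moreover, the search
stops no later than the first stage $j^*$ with $6\Phi_{j^*}\le\rho^*2^{j^*}$.
Since
\[
\Phi_j\le\big(m^{3/2}C_02^{j/2}+m^2D_0\big)\operatorname{polylog}(m2^j/\delta),
\]
we obtain
\[
2^{j^*}\le\tO\Big(\frac{m^3C_0^2}{(\rho^*)^2}+\frac{m^2D_0}{\rho^*}\Big),
\qquad
\sum_{j\le j^*}\Phi_j\le\tO\Big(\frac{m^3C_0^2}{\rho^*}+m^2D_0\Big).
\]
Neither quantity depends on $T$. The regret of the search is at most
$\min\{T,2^{j^*+1}\}$. This is within the claimed bound, because
$\min\{T,x+x'\}\le\sqrt{Tx}+x'$ for $x,x'\ge0$.

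The last run of \alg{} is tuned for horizon $T$ and cut when the episodes end.
With probability at least $1-3\delta$, it is safe and obeys
Theorem~\ref{thm:regret} with margin $\widehat\rho\ge\rho^*/2$. Safety makes
its per-episode regrets nonnegative, so the bound holds for its prefixes too.
\end{proof}

\section{Omitted proof of the lower bound}\label{app:lower}

\thmlower*
\begin{proof}
Let $\alpha=1/2$ and $\Delta:=\Gamma/\sqrt T\le\rho$. The policy set is
$\{\pi^\diamond\}\cup([K+1]\times[0,1])$. Policy $\pi^\diamond$ has reward $0$
and deterministic utility $1/2+\rho$. All the other policies have reward $1$
and a Bernoulli utility signal.

An environment has hidden \emph{labels} $x_2,\dots,x_{K+1}\in[0,1]$, while
$x_1=0$ is known. We call $c_j:=(j,x_j)$ the $j$-th \emph{link}. The last link
$c_{K+1}$ has mean utility $1/2$. Unless stated otherwise, the remaining
policies have mean utility $1/2-\Delta$. Thus,
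\begin{equation}\label{eq:lbregret}
\OPT=1,\qquad R_T=\sum_{t=1}^Tp_t(\pi^\diamond).
\end{equation}
A feasible $p$ with $p(c_{K+1})=0$ satisfies
$\rho\,p(\pi^\diamond)\ge\Delta(1-p(\pi^\diamond))$, and so
\begin{equation}\label{eq:lbwait}
p(\pi^\diamond)\ge\frac{\Delta}{\rho+\Delta}\ge\frac{\Delta}{2\rho}.
\end{equation}

To prove (ii), we draw the labels independently and uniformly, and bound the
regret on average over them. Some fixed choice of labels then attains the
bound. Almost surely, no $p_t$ puts mass on a link that has not been revealed.
This follows by induction on $t$: as long as no such link has been played, the
unrevealed labels are uniform given the history, and $p_t$ has finite support.

\paragraph{The case $K<C^2$.}
Here $\Gamma=C$, and the environment never reveals a label. For weights $y$, an
optimal policy is $\pi^\diamond$ or $c_{K+1}$, and $y$ determines which. The
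base algorithm always plays $\pi^\diamond$ in the former case, and $c_1$ in the
latter. Its regret after $n\le T$ episodes is at most $\Delta n\le C\sqrt n$,
which proves (i). By \eqref{eq:lbregret} and \eqref{eq:lbwait},
$\mathbb E[R_T]\ge\frac9{10}T\Delta/(2\rho)$, which proves (ii).

\paragraph{The family for $K\ge C^2$.}
Let $M:=CT/K^{3/2}\ge1$ and $\gamma:=1/(8\sqrt M)$. Then
\[
\Delta=\frac{C}{\sqrt{KM}},\qquad T\Delta=K\sqrt M=\Gamma\sqrt T .
\]
For $j\le K$, each play of $c_j$ reveals $c_{j+1}$ with probability $1/M$,
independently of everything else. For each choice of labels, the family has
$K+1$ environments. Environment $0$ is as described above. In environment
$j\in[K]$, the mean utility of $c_j$ is lowered to $1/2-\Delta-\gamma\ge1/8$.

\paragraph{Proof of (i).}
If $\pi^\diamond$ is optimal for $y$, the base algorithm always plays it.
Otherwise, it plays the last revealed link. It uses at most $K+1$ policies.

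Let $\Lambda:=\ln(2/\delta')\ge1$. By an exponential Markov inequality, fewer
than $K$ successes occur in $n$ trials of probability $1/M$ with probability at
most
\[
e^K\big(1-(1-e^{-1})/M\big)^n\le e^{K-n/(2M)}.
\]
So, except with probability $e^{-\Lambda}$, the last link is reached within
$\lceil2M(K+\Lambda)\rceil\le5MK\Lambda$ episodes. Except with probability
$e^{-\Lambda}$, the lowered link, if any, is played at most
$\lceil M\Lambda\rceil\le2M\Lambda$ times. Outside these two events, the regret
after $n$ episodes is at most
\[
\Delta\min\{n,5MK\Lambda\}+\gamma\min\{n,2M\Lambda\}
\le\Big(\sqrt5\,C+\frac{\sqrt2}{8}\Big)\sqrt{\Lambda n}\le3C\sqrt{\Lambda n}.
\]

\paragraph{Proof of (ii).}
Let $\mathbb P_j$ be the law of the interaction in environment $j$, with random
labels. We draw in advance the utility signals and the revelation coins for the
successive plays of each link. Let $E$ be the event that $c_{K+1}$ is revealed
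during the $T$ episodes.

Suppose first that $\mathbb P_0(E)<3/4$. With $\mathbb P_0$-probability at
least $1/4-1/10$, the algorithm is safe and $E$ fails. By \eqref{eq:lbwait},
$\mathbb E_0[R_T]\ge\frac3{40}T\Delta/\rho$, which suffices.

Suppose now that $\mathbb P_0(E)\ge3/4$. Let $n_0:=\lceil M/4\rceil$ and fix
$j\in[K]$. We define three events:
\begin{itemize}
\item $A_{t,j}$: $\rho\,p_t(\pi^\diamond)\ge\gamma\,p_t(c_j)$;
\item $F_j$: $A_{t,j}$ holds at every episode $t\le T$ that is preceded by
fewer than $n_0$ plays of $c_j$;
\item $G_j$: the first $n_0-1$ revelation coins of $c_j$ all fail.
\end{itemize}
In environment $j$, only $\pi^\diamond$ has positive slack, and $c_j$ has slack
at most $-\gamma$. So safety implies $F_j$, and $\mathbb P_j(F_j)\ge9/10$.

The event $F_j$ is determined by the first $n_0-1\le M/4$ utility signals of
$c_j$, together with independent randomness that has the same law under
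$\mathbb P_0$ and $\mathbb P_j$. For one such signal, the KL divergence is at
most $\gamma^2/(\frac18\cdot\frac78)=1/(7M)$. By Pinsker's inequality,
\[
\mathbb P_0(F_j)\ge\tfrac9{10}-\sqrt{1/56}\ge\tfrac34 .
\]
Moreover, $\mathbb P_0(G_j)\ge1-(n_0-1)/M\ge3/4$. Therefore,
$\mathbb P_0(E\cap F_j\cap G_j)\ge1/4$.

Let $\mathcal T_j$ be the set of episodes at whose start $c_j$ is the last
revealed link. On $E\cap F_j\cap G_j$, almost surely, $c_j$ is played at least
$n_0$ times in $\mathcal T_j$, and $A_{t,j}$ holds at the first $n_0$ of these
plays. Both $A_{t,j}$ and $\{t\in\mathcal T_j\}$ are determined before the
policy is drawn from $p_t$. Hence,
\begin{align*}
\mathbb E_0\Big[\sum_{t\in\mathcal T_j}p_t(\pi^\diamond)\Big]
&\ge\frac\gamma\rho\,\mathbb E_0\Big[\sum_{t\in\mathcal T_j}\mathbf 1\{A_{t,j}\}\,p_t(c_j)\Big]\\
&=\frac\gamma\rho\,\mathbb E_0\Big[\sum_{t\in\mathcal T_j}\mathbf 1\{A_{t,j}\}\,\mathbf 1\{c_j\text{ is played at }t\}\Big]
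\ge\frac{\gamma n_0}{4\rho}\ge\frac{\sqrt M}{128\rho}.
\end{align*}
The sets $\mathcal T_1,\dots,\mathcal T_K$ are disjoint. Summing over $j$ and
using \eqref{eq:lbregret}, we conclude that
$\mathbb E_0[R_T]\ge K\sqrt M/(128\rho)=\Gamma\sqrt T/(128\rho)$.
\end{proof}

\section{Auxiliary lemmas from existing works}\label{app:aux}

The first lemma provides deep points. Its computational part is used only in
Corollary~\ref{cor:linear}.

\begin{lemma}[\citealp{grunbaum,bv}]\label{lem:grunbaum}
Every closed halfspace containing the centroid of a convex body contains at
least a $1/e$ fraction of its volume. If the body is in isotropic position and
$z$ is at distance $t$ from the centroid, every closed halfspace containing $z$
contains at least a $1/e-t$ fraction. Given a separation oracle, an inscribed
ball and an enclosing ball, averaging random-walk samples yields a point for
which this fraction is at least $1/3$, with probability at least $1-\delta$.
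The time needed is polynomial in the dimension, the logarithm of the ratio of
the radii, and $\ln(1/\delta)$.
\end{lemma}

The second lemma provides the base algorithm for linear CMDPs.

\begin{lemma}[\citealp{he}]\label{lem:he}
In a linear MDP with dimension $d$, horizon $H$ and known per-step rewards in
$[0,1]$, \texttt{LSVI-UCB++} has regret $\tO(d\sqrt{H^3n}+d^7H^8)$ over $n$
episodes with probability at least $1-\delta$. Here, $\tO$ hides factors
polylogarithmic in $d,H,n$ and $1/\delta$. The algorithm changes its policy
$\mathcal O(dH\ln(1+nH))$ times, and it runs in time polynomial in $d,H,|A|$
and $n$.
\end{lemma}

\end{document}
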